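# THE MINIMAX REGRET OF EMPIRICAL BAYES TESTS OVER ALL PRIORS IN LOG-CONCAVE EXPONENTIAL FAMILIES

Claude

*Autonomous unpublished manuscript*

The empirical Bayes two-action problem with linear loss is considered with no assumption on the prior. For every continuous one-parameter exponential family with a log-concave carrier $m$, the minimax regret over all priors is determined up to a constant factor and is attained by a monotone rule. Its order lies between $n^{-1/2}$ and $n^{-1/3}$. It is $n^{-1/2}$ if and only if $\int_{-\infty}^{\infty}|\log m(x)|(1+|x|^3)^{-1}dx<\infty$, and it is $n^{-1/3}$ for the scale exponential family. For gamma families the exact order is found for every shape parameter, with transitions at shapes 1 and 2.

*Key words and phrases.* Empirical Bayes, monotone tests, minimax regret, rates of convergence, logarithmic integral.

## 1. Introduction

The component problem is as follows. A parameter $\theta$ is drawn from an unknown prior $G$, and given $\theta$ the observation $X$ has density

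$$f(x|\theta)=m(x)e^{x\theta}/M(\theta),\qquad -\infty\le a<x<b\le\infty, \tag{1.1}$$

where $m>0$ on $(a,b)$ and $m=0$ elsewhere. We test $H_0:\theta\le\theta_0$ against $H_1:\theta>\theta_0$, where $\theta_0$ is interior to the natural parameter space $\Omega$. A wrong decision costs $|\theta-\theta_0|$.

An empirical Bayes (EB) test $\phi_n(X_1,\dots,X_n;X)$ may also use $n$ independent past observations from the marginal density $f_G=\int f(\cdot|\theta)\,dG(\theta)$. Its regret $\Delta_n(G,\phi_n)$ is its unconditional Bayes risk minus the risk of the Bayes test. The latter risk is finite for every $G$ (see Section 2). We study

$$\Delta_n^*=\inf_{\phi_n}\sup_G\Delta_n(G,\phi_n),$$

where the supremum is over **all** distributions on $\Omega$.

Robbins (1956, 1964) introduced the problem. Johns and Van Ryzin (1972), van Houwelingen (1976) and Stijnen (1985) obtained rates for kernel rules under conditions on $G$. Karunamuni (1996) asked how well any procedure can do and posed the question in minimax form. In his classes of priors, the Bayes threshold lies in a known bounded interval, and the function whose zero defines that threshold has slope bounded below. For the normal family, Liang (2000) obtained the rate $n^{-1}(\log n)^{3/2}$, which is faster than the rate claimed to be optimal there; see also Pensky (2003) and Liang (2004). Li and Gupta (2002) obtained rates within logarithmic factors of $n^{-1}$ for general families.

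These bounds are not uniform over all priors. The closest work without a slope condition is that of Chen, Lei, Sudijono, Sun and Xie (2025). They treat the compound problem with normal observations and find the rate $n^{-1/2}$ up to logarithmic factors. For squared error loss, unrestricted priors can make learning impossible: in the Poisson model the minimax regret does not tend to zero even when the prior mean is bounded [Shen and Wu (2022)].

This leaves the original question open for a prior that really is completely unknown. How fast can the Bayes test then be learned? Is the rate always close to $n^{-1/2}$? Which features of the family decide it? We answer these questions for every log-concave $m$.

Translate $\theta$ and $x$ so that $\theta_0=0$ and the null density $p=f(\cdot|\theta_0)$ has median 0. Let $P$ and $F$ be its law and distribution function, and put $\Lambda=\log n$. For $a<x\le0$ and $t\ge0$ define

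$$s(x)=\frac{F(x)}{p(x)},\qquad q_x(t)=\log\frac{F(x)}{F(x-t)}\in[0,\infty],\qquad \omega(x)=\frac1{1+|x|},$$

$$K(x)^2=\int_{s(x)}^\infty\frac{\min\{q_x(t),\Lambda\}}{t^3}\,dt,$$

$$r_n(x)=\min\left\{\left(\frac{p(x)K(x)}n\right)^{1/2},\ \left(\frac{p(x)^2\omega(x)}n\right)^{1/3}\right\}.$$

A bar denotes the same quantity for the reflected density $p(-x)$. Let $\rho_n=\max\{\sup r_n,\sup\bar r_n\}$. Our main result, Theorems 2.1 and 3.1, is that for log-concave $m$,

$$\Delta_n^*\asymp\rho_n. \tag{1.2}$$

For the rate parameter of a gamma family with shape $\alpha$, we obtain

$$\Delta_n^*\asymp\begin{cases}n^{-\alpha/(\alpha+2)},&0<\alpha\le1,\\ n^{-\alpha/(\alpha+2)}(\log n)^{(\alpha-1)/(\alpha+2)},&1\le\alpha\le2,\\ n^{-1/2}(\log n)^{1/4},&\alpha\ge2.\end{cases} \tag{1.3}$$

In particular, the normal and scale exponential families, the two examples of Karunamuni (1996), differ by a power of $n$.

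Section 2 proves the lower bound, and Section 3 constructs a monotone rule attaining it. Section 4 evaluates $\rho_n$. Several ingredients are borrowed. Two-point bounds, and searching by tests between convex sets, follow Le Cam (1986), Birgé (1984) and Donoho and Liu (1991). Multiscale localization of the minimizer of a convex function is used by Cai, Chen and Zhu (2023). The complex analysis uses Hörmander's $\bar\partial$ estimate and harmonic majorization of the kind described by Koosis (1988).

## 2. Lower bounds on the minimax regret

In Sections 2 and 3, $m$ is log-concave and $n$ is sufficiently large. Constants, including those in $\lesssim$ and $\asymp$, depend only on the family and $\theta_0$. We write $u_\pm=\max(\pm u,0)$. After the above translation we may take $m=p$. Put $d\mu=dG/M$ and

$$L(x)=\frac{f_G(x)}{p(x)}=\int e^{\theta x}\,d\mu(\theta),\qquad N(x)=\int_{\theta<0}|\theta|e^{\theta x}\,d\mu(\theta).$$

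Then $L$ is convex, while $N$ is nonincreasing and log-convex. Since $\int\theta f(x|\theta)\,dG=p(x)L'(x)$, the Bayes test rejects where $L'>0$, and

$$\Delta_n(G,\phi_n)=E\int|L'(x)|\,\big|\phi_n(X_1,\dots,X_n;x)-1\{L'(x)>0\}\big|\,dP(x). \tag{2.1}$$

The problem is invariant under $(x,\theta)\mapsto(-x,-\theta)$.

**LEMMA 2.1.** *The following hold for $a<x\le y\le0$ and every $G$.*

(i) *$p(y)F(x)/F(y)\le p(x)\le2p(y)$. Hence $s$ is nondecreasing, $s\lesssim1$ and $p\lesssim1$.*

(ii) *$q_x$ is convex, $q_x(t)\ge t/s(x)$ for $t\ge0$, and $q_x(t)\le4t/s(x)$ for $t\le s(x)/4$. Also $1/2\le s(x)^2K(x)^2\le\Lambda/2$.*

(iii) *$L$ is analytic in $a<\operatorname{Re}z<b$, and $|L(z)|\le1/\min\{F(\operatorname{Re}z),1-F(\operatorname{Re}z)\}$.*

(iv) *$0\le L'(x)+N(x)\lesssim\omega(x)$ and $L(x)\le2+|x|N(x)$.*

(v) *$N(x)\lesssim F(x)^{-2}$.*

**PROOF.** The positive function $p\circ F^{-1}$ is concave on $(0,1)$, because its derivative is $(\log p)'\circ F^{-1}$. This gives (i). Part (ii) follows from $q_x'(t)=1/s(x-t)$ and $F(x-t)\ge F(x)-2tp(x)$.

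For (iii), note that $M(\theta)\ge e^{\theta u}\min\{F(u),1-F(u)\}$ for every $u$.

Let $x'$ be the upper quartile of $P$. For $\theta>0$ we have $\theta e^{\theta x}\le e^{\theta x'}/(x'-x)$. Thus $L'(x)+N(x)\le4/(x'-x)$. Moreover, $L(x)\le L(0)+\int_x^0N$. This proves (iv).

For (v), choose instead $x'$ with $F(x')=F(x)/2$. The same argument gives $N(x)\le L(x')/(x-x')$, and $x-x'\gtrsim F(x)$. □

Parts (iii) and (iv) do not use log-concavity. By (iv) and its reflection, the risk of the test $1\{x>0\}$ is bounded uniformly in $G$. By (ii), the first term in the definition of $r_n(0)$ is the smaller one. Hence

$$n^{-1/2}\lesssim\{(K(0)+\bar K(0))/n\}^{1/2}\lesssim\rho_n\lesssim n^{-1/3}. \tag{2.2}$$

We shall often use the identity

$$\left(\frac{p\kappa}n\right)^{1/2}=\min\left\{\left(\frac{pk}n\right)^{1/2},\left(\frac{p^2\omega}n\right)^{1/3}\right\}\quad\text{for }\kappa=\min\{k,(np\omega^2)^{1/3}\}. \tag{2.3}$$

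**THEOREM 2.1.** *There are compactly supported priors $G_0,G_1$, depending on $n$, such that every EB test, monotone or not, satisfies*

$$\Delta_n(G_0,\phi_n)+\Delta_n(G_1,\phi_n)\gtrsim\rho_n.$$

**REMARK 2.1.** The two terms of $r_n$ have the following meaning. On an interval of length $1/k$, a slope $L'$ of size $(k^3/np)^{1/2}$ is hidden by noise, and mistaking its sign costs $(pk/n)^{1/2}$. Two things limit $k$. Positivity of the prior imposes $k\lesssim K(x)$. The bound $L'\lesssim\omega$ imposes $k^3\lesssim np\omega^2$.

The proof needs two lemmas. The first chooses the location of the perturbation, and the second constructs it.

**LEMMA 2.2.** *After a reflection if necessary, there is $c\le0$ such that $r_n(c)\ge\rho_n/4$, $np(c)s(c)^3\omega(c)^2\ge1$, and*

$$p(c+t)\lesssim p(c)\{1+t/s(c)\},\qquad t\ge0. \tag{2.4}$$

**PROOF.** Choose $x\le0$ with $r_n(x)\ge\rho_n/2$. The function $nps^3\omega^2=nFs^2\omega^2$ is continuous and nondecreasing, and it exceeds 1 at 0. If it is at least 1 at $x$, take $c=x$. Otherwise take $c>x$ where it equals 1. At this $c$, Lemma 2.1(i) and (ii) give

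$$r_n(c)\ge2^{-1/4}\{p(c)^2\omega(c)/n\}^{1/3}\ge2^{-11/12}r_n(x)\ge\rho_n/4.$$

Now let $c+t\le0$ and $\beta=2\{1+t/s(c)\}$. Lemma 2.1(i) gives $s(c+t)\le\beta s(c)$. For $v\ge\beta s(c)$ we have $q_{c+t}(v)\ge q_c(v-t)\ge q_c(v/\beta)$. Therefore $K(c+t)\ge K(c)/\beta$.

If $p(c+t)>16\beta p(c)$, it would follow that $r_n(c+t)>4r_n(c)\ge\rho_n$, which is impossible. This proves (2.4) when $c+t\le0$. For larger $t$, use $p\le2p(0)$. □

**LEMMA 2.3.** *Let $c\le0$, $s=s(c)$, $q=q_c$ and $1/(2s)\le\kappa\le K(c)$. There are $k\asymp\kappa$ with $1/(8s)\le k\le\kappa$, a number $T>0$, and a signed measure $\nu$ on $(0,T]$ such that*

$$\int\theta\,d\nu=k,\qquad\int(1+\theta^2/k^2)\,d|\nu|\lesssim1,\qquad Tt\le\{q(t)+\Lambda\}/8\quad(t\ge0). \tag{2.5}$$

*Moreover, $g(t)=\int e^{-\theta t}\,d\nu(\theta)$ satisfies, for $t\ge0$,*

$$|g(t)|\lesssim(1+kt)^{-2},\qquad|g(-t)|\lesssim(1+kt)^{-2}e^{q(t)/4}. \tag{2.6}$$

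**PROOF.** If $\kappa s<24$, take $k=T=1/(8s)$ and let $\nu$ be the unit mass at $k$. The assertions follow from $q(t)\ge t/s$.

Otherwise take $k=\kappa/6$. All constants below are absolute, so we may rescale to $k=1$. Then $s\ge4$ and $K(c)\ge6$.

*A subharmonic majorant.* Let $q(R)=\Lambda$, $T=\Lambda/(8R)$ and $\ell(t)=\min\{q(t)/(8t),T\}$. By convexity, the last part of (2.5) holds, $\ell$ is nondecreasing, and

$$\min\{q(t),\Lambda\}\le8t\ell(t)\le q(t).$$

Define a measure $\tau$ by $\tau[0,r]=\lambda\ell(r/4)1\{r\ge4s\}$. Then

$$\int\frac{d\tau(r)}r=\frac\lambda4\int_s^\infty\frac{\ell(t)}{t^2}\,dt\ge\frac{\lambda K(c)^2}{32}.$$

Choose $\lambda\le1$ so that the left side equals 1. Note that $\tau$ is carried by $[16,\infty)$. For $z=x+iy$ put

$$\varphi(z)=\int\big|\operatorname{Im}(r^2-z^2)^{1/2}\big|\,d\tau(r).$$

Each integrand is continuous and nonnegative. It vanishes at $\pm r$, and elsewhere it is locally the modulus of a harmonic function. Hence $\varphi$ is subharmonic.

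Write $(r^2-z^2)^{1/2}=A+iB$. Then $A^2-B^2=r^2-x^2+y^2$ and $|AB|=|xy|$. These equations imply $|B|\le|x|$ always, and $|B|\le2|xy|/r$ when $r\ge2|x|$. Thus

$$0\le\varphi(z)\le\min\big\{T|x|,\ 2|xy|+|x|\,\tau[0,2|x|]\big\}. \tag{2.7}$$

On either side of the imaginary axis, $|B|$ has normal derivative $|y|(r^2+y^2)^{-1/2}$. This is at least $|y|/(2r)$ for $|y|\le r$. So the Riesz measure of $\varphi$, its Laplacian divided by $2\pi$, dominates $|y|\,dy/(2\pi)$ on the segment $[-16i,16i]$. Let

$$\psi(z)=\frac1{2\pi}\int_{-16}^{16}|v|\log|z-iv|\,dv=\frac{128}\pi\log(1+|z|)+O(1).$$

Then $\Phi=2(\varphi-\psi)$ is subharmonic and is bounded below on the unit disc by an absolute constant. Note that $128/\pi>40$.

*An entire function.* We use Theorem 4.4.2 of Hörmander (1990). It states that if $\Phi$ is subharmonic on $\mathbb C$ and $\int|\xi|^2e^{-\Phi}<\infty$, then $\bar\partial u=\xi$ has a solution with

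$$\int|u|^2e^{-\Phi}(1+|z|^2)^{-2}\le\int|\xi|^2e^{-\Phi}.$$

Fix a smooth $\chi$, supported in the unit disc and equal to 1 near 0, and take $\xi=z^{-1}\bar\partial\chi$. Then $U=\chi-zu$ is entire, $U(0)=1$, and $\int|U|^2e^{-2\varphi}(1+|z|)^{74}\lesssim1$. The mean value inequality gives

$$|U(z)|\lesssim(1+|z|)^{-36}\exp\sup\{\varphi(\zeta):|\zeta-z|\le(1+|z|)^{-1}\}. \tag{2.8}$$

By the symmetries of $\varphi$, we may symmetrize $U$ so that it is even and is real on the real axis.

We draw three consequences from (2.7) and (2.8). First, the exponent in (2.8) is bounded when $z$ is within $(1+|y|)^{-1}$ of $iy$. By Cauchy's estimates, $zU(z)$ and its first four derivatives are $O((1+|y|)^{-31})$ at $z=iy$. Second, at real $t\ge0$ the exponent is at most $2+2t\,\tau[0,4t]\le2+q(t)/4$. Third, the exponent is everywhere at most $T(|x|+1)$.

By the third consequence and the Paley–Wiener theorem,

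$$zU(z)=\int_{-T}^Te^{\theta z}W(\theta)\,d\theta$$

with $W$ real and odd, and $\int\theta W\,d\theta=U(0)=1$. By the first consequence and Fourier inversion, $|W'|\lesssim1$ and $|W(\theta)|\lesssim(1+|\theta|)^{-4}$.

Take $d\nu=2W\,d\theta$ on $(0,T]$. Then (2.5) holds, and $|W(\theta)|\lesssim|\theta|$ gives the first bound in (2.6). The other bound follows from $g(-t)=g(t)+2tU(t)$ and the second consequence. □

**PROOF OF THEOREM 2.1.** Take $c$ from Lemma 2.2, and write $p,s,\omega$ for the values at $c$. Apply Lemma 2.3 with $\kappa=\min\{K(c),(np\omega^2)^{1/3}\}$. For a small constant $\gamma>0$ put

$$\varepsilon=\gamma(k/np)^{1/2}.$$

Then $\varepsilon k\le\gamma\omega$, and $\varepsilon p\asymp\gamma\rho_n$ by (2.3). By (2.2) we have $pk\gtrsim1$, so $\varepsilon\lesssim\min\{kn^{-1/2},k^{-1}\}\le n^{-1/4}$.

We first check that

$$\int g(x-c)^2\,dP(x)\lesssim p/k. \tag{2.9}$$

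On $x\ge c$ this follows from (2.4) and (2.6). On $[c-s/4,c]$ it follows from (2.6) and Lemma 2.1(i) and (ii). The remaining part is at most a constant times

$$(ks)^{-4}\int_a^c\{F(c)/F(x)\}^{1/2}\,dF(x)=2ps(ks)^{-4}\lesssim p/k.$$

Let $\nu=\nu_1-\nu_0$ be the Jordan decomposition, and put $A=\frac12\int\theta\,d|\nu|\lesssim k$. Fix a positive $\theta^*\in\Omega$ and let $\theta_1=\theta^*\omega$. For $i=0,1$ define

$$L_i(x)=a_i+\varepsilon\int e^{-\theta(x-c)}\,d\nu_i(\theta)+\frac{\varepsilon A}{\theta_1}e^{\theta_1(x-c)}, \tag{2.10}$$

with $a_i$ chosen so that $\int L_i\,dP=1$.

By (2.5), $e^{-\theta(x-c)}\le\{nF(c)/F(x)\}^{1/8}$ for $x<c$ and $\theta\le T$. So the second term in (2.10) has $P$-integral $O(\varepsilon n^{1/8})=o(1)$. The third term has $P$-integral $O(\gamma)$. Hence $a_i\ge1/2$ for small $\gamma$, and $pL_i=f_{G_i}$ for a compactly supported prior $G_i$ on $\Omega$.

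The difference $L_1-L_0$ is $\varepsilon g(\cdot-c)$ minus its $P$-mean. By (2.9), the $\chi^2$-distance between the marginals is $O(\gamma^2/n)$. For small $\gamma$, the laws of the two samples are therefore at total variation distance at most $1/2$.

Finally, $L_0'(c)=\varepsilon k/2=-L_1'(c)$, and $L_1''\lesssim\varepsilon k^2$ on $[c,c+1/k]$. Thus, on $I=[c,c+\gamma'/k]$ with a small constant $\gamma'$,

$$L_0'\ge\varepsilon k/4,\qquad L_1'\le-\varepsilon k/4.$$

As $k\gtrsim1$, we can also arrange that $F\le3/4$ on $I$. Then $P(I)\gtrsim p/k$ by Lemma 2.1(i) and its reflection. For each $x\in I$ we have $E_0(1-\phi_n)+E_1\phi_n\ge1/2$. By (2.1), the sum of the two regrets is at least $\varepsilon kP(I)/8\gtrsim\rho_n$. □

## 3. Monotone EB rules based on sign tests

The Bayes threshold minimizes the convex function $L$. We locate it by repeatedly testing the sign of $L'$. A *Poisson sample of intensity $\lambda$* is a sample from $f_G$ whose size is Poisson with mean $\lambda$. A *sign test for $[x,y]$ with accuracy $\delta$* is a decision with values $+$ and $-$ such that, for every $G$,

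$$L'(x)_+\Pr(-)+L'(y)_-\Pr(+)\le\delta.$$

On long intervals it suffices to compare two counts.

**LEMMA 3.1.** *Let $a<x<y\le0$, $F(x)\ge F(y)/4$, $h=y-x$ and $\sigma=\{\lambda p(y)h^3\}^{-1/2}$. For a Poisson sample of intensity $\lambda$, there is a statistic $\hat S$, depending only on the observations in $[x,y]$, with mean $S$ and*

$$L'(x)\le S\le L'(y),\qquad\operatorname{var}\hat S\lesssim\sigma^2\{1+S_-/\omega(y)\}.$$

*If $\sigma\lesssim\omega(y)$, the sign of $\hat S$ is a sign test with accuracy $O(\sigma)$.*

**PROOF.** Let $B',B''$ be the left and right halves of $[x,y]$, and $Z',Z''$ their counts. Let $Y',Y''$ be independent with laws $P(\cdot|B')$ and $P(\cdot|B'')$. By Lemma 2.1(i), $p$ varies by a bounded factor on $[x,y]$, and $h\lesssim1$. Hence $\ell=E(Y''-Y')\asymp h$. Put

$$\hat S=\frac1{\lambda\ell}\left\{\frac{Z''}{P(B'')}-\frac{Z'}{P(B')}\right\}.$$

Then $S=E\{L(Y'')-L(Y')\}/\ell$ lies between $L'(x)$ and $L'(y)$, and $\operatorname{var}\hat S\lesssim\sigma^2E\{L(Y')+L(Y'')\}$.

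Lemma 2.1(iv) gives

$$L(Y')-L(Y'')\ge\{N(Y'')-C\omega(y)\}(Y''-Y').$$

Since $E(Y''-Y'\mid Y'')\gtrsim h$, we obtain $EN(Y'')\lesssim S_-+\omega(y)$. Lemma 2.1(iv) now gives $EL(Y'')\lesssim1+S_-/\omega(y)$. The same bound holds for $EL(Y')=EL(Y'')-\ell S$.

If $\sigma\lesssim\omega(y)$, Chebyshev's inequality bounds the accuracy by a multiple of $|S|\min\{1,\sigma(\sigma+|S|)/S^2\}$, which is $O(\sigma)$. □

On short intervals this bound is too weak. Positivity of the prior supplies additional control, on a vertical line in the complex plane. The next lemma combines it with control on the real line. Harmonic measure in a quadrant is the source of the weight $t^{-3}$ in $K$.

**LEMMA 3.2.** *Let $R\ge8$. Let $w\ge0$ be nondecreasing, with $\int_1^\infty w(\min\{t,R\})t^{-3}dt\le A$. Suppose that $D$ is analytic near the disc $|z|\le R$ and that, in this disc,*

$$|D(z)|\le e^{4w(R)},\qquad|D(iv)|\le1+v^2,\qquad\int_{-R}^R\frac{|D(t)|^2e^{-2w(|t|)}}{1+|t|}\,dt\le1.$$

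*Then $|D(z)|\le C(A)$ for $|z|\le2$.*

**PROOF.** Monotonicity gives $w(1)\le2A$ and $w(R)\le2AR^2$. The map $\zeta=z^2$ takes the first quadrant of the disc onto a half-disc of radius $R^2$. There the subharmonic function $\log^+|D|$ is bounded by the sum of two terms. One is the half-plane Poisson integral of its values on $[-R^2,R^2]$. The other is $4w(R)$ times the harmonic measure of the arc. For $|z|\le3$, this second term is $O(w(R)/R^2)=O(A)$.

Integrate over the quarter-disc $|z|\le3$, whose area element is that of $\zeta$ divided by $4|\zeta|$. The Poisson kernel with pole $\pm t^2$ is at most $|\zeta\mp t^2|^{-1}$, so its integral is $O(1+|\log t|)$ for $t\le5$. For $t\ge5$ its integral is $O(t^{-4})$. Since $d(t^2)=2t\,dt$, summing over the four quadrants gives

$$\int_{|z|\le3}\log^+|D|\lesssim A+\int_{-R}^R\frac{\log^+|D(t)|+\log^+|D(it)|}{(1+|t|)^3}\,dt.$$

The right side is $O(1+A)$, because

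$$\log^+|D(t)|\le w(|t|)+\log(1+|t|)+|D(t)|^2e^{-2w(|t|)}/(1+|t|).$$

The mean value inequality for $\log^+|D|$ on unit discs completes the proof. □

Define

$$\tilde K(y)=K(y)+\bar K(0)+F(y)^{-1/2}.$$

**LEMMA 3.3.** *Let $a<x<y\le0$, $F(y)\ge n^{-2}$, $k\ge\tilde K(y)$ and $h=y-x\le1/k$. For a Poisson sample of intensity $\lambda\le n$, there is a sign test for $[x,y]$ with accuracy $O(\sigma+\sigma^2/\omega(y))$, where*

$$\sigma=\{k^3/(\lambda p(y))\}^{1/2}(kh)^{-1/4}.$$

**PROOF.** Write $\omega=\omega(y)$ and $u=kh$. Consider two priors with $L_0'(x)\ge0\ge L_1'(y)$. Put

$$H^2=\int(\sqrt{L_0}-\sqrt{L_1})^2dP,\qquad\varepsilon=\max\{H,1/n\},$$

$$\Gamma=(L_0-L_1)'(x)+(L_0-L_1)'(y),\qquad Z=1+\Gamma/\omega.$$

The main step is to prove

$$\Gamma^2/Z\lesssim\lambda\varepsilon^2\sigma^2. \tag{3.1}$$

The sign conditions, convexity and Lemma 2.1(iv) imply that both summands of $\Gamma$ are nonnegative and that

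$$L_0'(x)-L_1'(y)\le\Gamma,\qquad L_i'(y)-L_i'(x)\le\Gamma,\qquad N_i(y)\lesssim\omega+\Gamma,\qquad L_i(y)\lesssim Z. \tag{3.2}$$

We apply Lemma 3.2 to a multiple of $D(z)=(L_0-L_1)(y+z/k)$. Set

$$q=\max\{q_y,\bar q_0\},\quad w(t)=q(4t/k),\quad\eta^2=Zk\varepsilon^2/p(y),\quad Q=|D(0)|+\Gamma/k,$$

and define $R$ by $w(R)=\Lambda$.

*The weight.* Splitting the integral at $s(y)/4$ and $s(y)$, and using Lemma 2.1(ii) and monotonicity, we find

$$\int_{4/k}^\infty\min\{q_y(t),\Lambda\}t^{-3}dt\le k/s(y)+16K(y)^2\lesssim k^2.$$

The same argument applies to $\bar q_0$. Hence $\int_1^\infty\min\{w,\Lambda\}t^{-3}dt\lesssim1$. In particular, $R\ge8$ for large $n$, and $w(1)\lesssim1$.

*The disc.* By Lemma 2.1(iii), $|D|\le2n/F(y)\le2n^3$ on $|z|\le R$. Since $\eta\gtrsim1/n$, this gives $|D|\lesssim\eta e^{4w(R)}$.

*The real axis.* For $0\le t\le R/k$, log-convexity of $N_i$ and Lemma 2.1(v) give

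$$N_i(y-t)\le N_i(y)^{3/4}N_i(y-4t)^{1/4}\lesssim ZF(y)^{-1/2}e^{q(4t)/2}\le Zke^{q(4t)/2}.$$

Also $L_i(y-t)\le L_i(y)+tN_i(y-t)$. On $[y,0]$ we have $L_i\le\max\{L_i(y),2\}$ by convexity, and to the right of 0 we use Lemma 2.1(iii). Together with Lemma 2.1(i), these bounds yield, for $|t|\le R/k$,

$$L_i(y+t)\lesssim Z(1+k|t|)e^{q(4|t|)},\qquad p(y+t)\ge\tfrac12p(y)e^{-q(|t|)}.$$

Since $\int(L_0-L_1)^2(L_0+L_1)^{-1}dP\le2H^2$, it follows that

$$\int_{-R}^R\frac{|D(t)|^2e^{-2w(|t|)}}{1+|t|}\,dt\lesssim\eta^2. \tag{3.3}$$

*The imaginary axis.* Because $\mu_i$ is a positive measure,

$$L_i'(y)-L_i'(x)=\int\theta(1-e^{-\theta h})e^{\theta y}d\mu_i\ge\frac12\int|\theta|\min\{1,|\theta|h\}e^{\theta y}d\mu_i.$$

Moreover, $|e^{i\theta v/k}-1|\le(2+|v|/u)\min\{1,|\theta|h\}$. By (3.2), $|D'(iv)|\lesssim(\Gamma/k)(1+|v|/u)$. Therefore $|D(iv)|\lesssim(Q/u)(1+v^2)$.

*Proof of (3.1).* Lemma 3.2 now gives $|D|\lesssim\eta+Q/u$ on $|z|\le2$. Let $t\in\{0,-u\}$ and $0<\ell\le1/2$. On $[t,t+\ell]$, the function $D$ differs from its Taylor polynomial of degree 6 at $t$ by $O((\eta+Q/u)\ell^7)$. The value and derivative of that polynomial at $t$ are at most $C\ell^{-3/2}$ times its $L^2[t,t+\ell]$ norm. Using (3.3), we obtain

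$$Q\lesssim\eta\ell^{-3/2}+(\eta+Q/u)\ell^6.$$

Choose $\ell^6$ to be a small constant multiple of $u$. Then $\Gamma/k\le Q\lesssim\eta u^{-1/4}$, which is (3.1).

*The test.* Let $\delta=C_0(\sigma+\sigma^2/\omega)$ with $C_0$ large. If $L_0'(x)-L_1'(y)\ge2^j\delta$, then

$$\Gamma^2/Z\ge\tfrac12\min\{\Gamma^2,\Gamma\omega\}\ge2^{j-1}C_0\sigma^2.$$

By (3.1), $\lambda\varepsilon^2\ge2^{j+1}$. As $\lambda\le n$, this forces $\varepsilon=H$.

We use the following theorem [Birgé (1984); Le Cam (1986), Section 16.4]. If two convex sets of densities are at Hellinger distance at least $H$, then $l$ observations permit a test between them with both error probabilities at most $(1-H^2/2)^l$. For a Poisson sample the bound becomes $e^{-\lambda H^2/2}$. Hence, for each $j\ge0$, there are tests

$$T_j^+:\ \{L'(y)\le0\}\text{ against }\{L'(x)\ge2^j\delta\},$$

$$T_j^-:\ \{L'(x)\ge0\}\text{ against }\{L'(y)\le-2^j\delta\},$$

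with error probabilities at most $e^{-2^j}$. (A test is trivial if one of its sets is empty.) Let $j^\pm$ be the supremum of the indices for which $T_j^\pm$ rejects, or $-1$ if there are none. Decide $+$ if $j^+>j^-$, and $-$ otherwise.

Suppose $L'(x)_+$ or $L'(y)_-$ lies in $[2^j\delta,2^{j+1}\delta)$. A wrong decision then requires an error by a test of index at least $j$, and so has probability $O(e^{-2^j})$. The accuracy is therefore $O(\delta)$. □

We now define the rule. It constructs a threshold $\hat c^-\in(a,0]$ in two stages, each with its own Poisson sample of intensity $n/8$.

*Stage 1.* For $j\ge0$, define $x_j$ by $F(x_j)=F_j=2^{-j-1}$. Let $p_j,s_j,\omega_j$ be the values at $x_j$, and put

$$\sigma_j=(np_js_j^3)^{-1/2}=s_j^{-1}(nF_j)^{-1/2}.$$

By Lemma 2.1(i), $x_j-x_{j+1}\asymp s_j$ and $\sqrt2\,\sigma_j\le\sigma_{j+1}\le6\sigma_j$. Let $J\ge1$ be the first index with $\sigma_J>\omega_J$.

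For $j<J$, let $\hat S_j$ be the statistic of Lemma 3.1 for $[x_{j+1},x_j]$. These statistics are independent, and their means $S_j$ are nonincreasing in $j$. For a constant $A\ge1$,

$$\operatorname{var}\hat S_j\le A\sigma_j\{\sigma_j+(S_j)_-\}. \tag{3.4}$$

Let $\hat\jmath$ be the first $j<J$ with $\hat S_j\le2A\sigma_j$, or $J$ if there is none. Retain the interval $I=[x_{\hat\jmath+1},x_{(\hat\jmath-1)_+}]$.

*Stage 2.* On $I$, the functions $p$ and $\omega$ are comparable to their values $p_I,\omega_I$ at the right endpoint. Put

$$k=\sup_I\tilde K,\qquad\kappa=\min\{k,(np_I\omega_I^2)^{1/3}\}.$$

Start with $I_0=I$. At step $i$, apply a sign test to the middle third of $I_i$, whose length is $h_i=(2/3)^i|I|/3$. Obtain $I_{i+1}$ by deleting the right third if the decision is $+$, and the left third otherwise. Step $i$ uses an independent Poisson sample of intensity

$$\lambda_i=c_0n\min\{(\kappa h_i)^{-1/2},(\kappa h_i)^{1/4}\}.$$

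For a small absolute constant $c_0$ we have $\sum\lambda_i\le n/8$, so these samples can be obtained by random splitting.

While $\kappa h_i>1$, use the test of Lemma 3.1. Once $\kappa h_i\le1$ there are two cases. If $\kappa<k$, stop and let $\hat c^-$ be the right endpoint of $I_i$. If $\kappa=k$, continue with the tests of Lemma 3.3 and let $\hat c^-$ be the common point of the $I_i$.

Construct $\hat c^+\ge0$ by reflection, and define $\hat c$ by

$$P(\hat c,b)=P(\hat c^-,0]+P(\hat c^+,b).$$

The rule is $\hat\phi_n=1\{X>\hat c\}$. If the four Poisson sample sizes sum to more than $n$, take $\hat c=0$ instead.

**THEOREM 3.1.** *The monotone rule $\hat\phi_n$ satisfies $\sup_G\Delta_n(G,\hat\phi_n)\lesssim\rho_n$. Consequently, $\Delta_n^*\asymp\rho_n$.*

**PROOF.** The default $\hat c=0$ has bounded regret and is used with exponentially small probability, so we may work with the Poisson samples. Since $L'$ is nondecreasing, rejection on $(\hat c,b)$ has no more risk than rejection on $(\hat c^-,0]\cup(\hat c^+,b)$, a set of the same $P$-measure. By (2.1) and symmetry it suffices to show that

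$$E\Big\{V(\hat c^-)-\inf_{(a,0]}V\Big\}\lesssim\rho_n,\qquad\text{where }V(c)=-\int_c^0L'\,dP.$$

Deleting a left end $B$ of an interval raises the infimum of $V$ by at most $\int_B(L')_+dP$. Deleting a right end $B$ raises it by at most $\int_B(L')_-dP$. We call such an increase the cost of the deletion.

*Stage 1.* For $j<J$ we have $F_j\sigma_j=(p_j/ns_j)^{1/2}$ and $(F_j\sigma_j)^3=p_j^2\sigma_j/n\le p_j^2\omega_j/n$. Hence

$$F_j\sigma_j\lesssim r_n(x_j)\le\rho_n. \tag{3.5}$$

Consider the deletion to the left of $I$. If $\hat\jmath=J$, Lemma 2.1(iv) bounds its cost by $CF_J\omega_J\le CF_J\sigma_J\lesssim\rho_n$. If $\hat\jmath=j<J$, the cost is at most $F_j(S_j)_+$, which is $O(\rho_n)$ when $S_j\le4A\sigma_j$.

For the remaining indices, (3.4) gives $\Pr(\hat\jmath=j)\le4A\sigma_j^2/S_j^2$. Their contribution to the expected cost is $O(\rho_n\sum\sigma_j/S_j)$. The ratios in this sum are at most 1 and increase by a factor of at least $\sqrt2$ with $j$. So the sum is bounded.

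The deletion to the right of $I$ has expected cost at most

$$\sum_{1\le j<J}F_j(S_j)_-\Pr(\hat\jmath>j), \tag{3.6}$$

because $L'\ge S_j$ on $[x_j,x_{j-1}]$. If $S_j<0$, then (3.4) gives

$$\Pr(\hat S_j>2A\sigma_j)\le\frac{A\sigma_j}{2A\sigma_j+|S_j|}\le\min\left\{\frac12,\frac{A\sigma_j}{|S_j|}\right\}.$$

The indices with $S_j<0$ form a final segment $j\ge j_0$. By independence, (3.6) is at most $\sum_{j_0\le j<J}2^{-(j-j_0)}AF_j\sigma_j\lesssim\rho_n$.

*Stage 2.* Condition on $I$. Since $\sigma_{J-1}\le1$, we have $F\gtrsim1/n$ on $I$, so Lemma 3.3 is applicable. Also $pF^{-1/2}=(p/s)^{1/2}\lesssim1+pK$, and hence $p\tilde K\lesssim pK+\bar K(0)$. Put $\sigma_*=(\kappa^3/np_I)^{1/2}$. Then (2.2) and (2.3) give

$$\sigma_*\le\omega_I,\qquad p_I\sigma_*/\kappa=(p_I\kappa/n)^{1/2}\lesssim\rho_n.$$

Given the earlier steps, the expected cost of step $i$ is at most $Cp_Ih_i$ times the accuracy of its test.

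If $\kappa h_i>1$, Lemma 3.1 gives accuracy $O(\sigma_*(\kappa h_i)^{-5/4})$. The expected cost is $O(\rho_n(\kappa h_i)^{-1/4})$.

If $\kappa h_i\le1$ and $\kappa=k$, Lemma 3.3 applies with $\sigma\asymp\sigma_*(\kappa h_i)^{-3/8}$ and gives accuracy $O(\sigma_*(\kappa h_i)^{-3/4})$. The expected cost is $O(\rho_n(\kappa h_i)^{1/4})$.

Both series are geometric and sum to $O(\rho_n)$. When $\kappa=k$, continuity gives $V(\hat c^-)=\lim_i\inf_{I_i}V$. When $\kappa<k$, we have $\sigma_*=\omega_I$. By Lemma 2.1(iv), choosing the right endpoint then costs at most $Cp_I\omega_I/\kappa\lesssim\rho_n$. This completes the proof. □

**REMARK 3.1.** The order of $\Delta_n^*$ is unchanged if $m$ is multiplied by a measurable function bounded away from zero and infinity. Indeed, let $\tilde p\asymp p$ be the new null density. Up to normalizing factors of order 1, the two families have the same functions $L$, so their regrets (2.1) are comparable. Rejection sampling converts $n$ observations from either family into at least $c_1n$ observations from the other, except with exponentially small probability. Finally, $\rho_{\lfloor c_1n\rfloor}\asymp\rho_n$. Thus no smoothness of $m$ is needed.

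**REMARK 3.2.** The rule does not search beyond $x_{J+1}$. Without some such precaution the maximal regret can be infinite. Take $f(x|\theta)=\theta e^{-\theta x}$, in the original coordinates, and consider the Bayes test for the nonparametric maximum likelihood estimate of $G$. If every $X_i$ exceeds $1/\theta_0$, that estimate is supported below $\theta_0$, and the test accepts $H_0$ for all $x$. When $G$ has equal masses at $\theta_0/2$ and $t$, this event has probability bounded below uniformly in $t$. For every $n$, the regret therefore tends to infinity with $t$.

## 4. Optimal rates for specific families

When $p$ vanishes fast enough at the ends of its support, the rate has a closed form. With the convention $|\log0|=\infty$, put

$$\mathcal I_n=1+\int_{-\infty}^\infty\frac{\min\{|\log m(x)|,\log n\}}{1+|x|^3}\,dx.$$

**COROLLARY 4.1.** *Let $m$ be log-concave.*

(i) *We always have $\Delta_n^*\gtrsim n^{-1/2}\mathcal I_n^{1/4}$. If $(1+|x|)p(x)^2\lesssim\min\{F(x),1-F(x)\}$, then*

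$$\Delta_n^*\asymp n^{-1/2}\mathcal I_n^{1/4}.$$

(ii) *$\Delta_n^*=O(n^{-1/2})$ if and only if*

$$\int_{-\infty}^\infty\frac{|\log m(x)|}{1+|x|^3}\,dx<\infty. \tag{4.1}$$

**PROOF.** Translating $x$ or adding a linear function to $\log m$ does not change the order of $\mathcal I_n$, so we may take $m=p$. For $t\ge0$, Lemma 2.1(i) gives $p(-t-1)/2\le F(-t)\lesssim p(-t)$. Thus

$$|\log p(-t)|-C\le q_0(t)\le|\log p(-t-1)|+C.$$

By monotonicity, $K(0)^2\asymp\int_0^\infty\min\{q_0,\Lambda\}(1+t^3)^{-1}dt$. Hence $K(0)^2+\bar K(0)^2\asymp\mathcal I_n$, and the lower bound follows from (2.2).

For $x\le0$ put $\beta=\{|x|+s(0)\}/s(x)$. When $t\ge s(x)$, we have $q_x(t)\le q_0(|x|+t)\le q_0(\beta t)$. Therefore $K(x)\le\beta K(0)$. Under the hypothesis in (i), $p(x)\beta\lesssim1$. This bound and its reflection prove (i).

The necessity of (4.1) follows from (i) and monotone convergence. Conversely, (4.1) implies $q_0(t)\lesssim1+t^2$. By convexity, $1/s(x)=q_0'(|x|)\lesssim1+|x|$. A log-concave density has exponentially decreasing tails, so $(1+|x|)p^2/F=(1+|x|)p/s$ is bounded for $x\le0$. The right tail is treated in the same way, and (i) applies. □

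**EXAMPLE 4.1** (Families on the whole line). For $m(x)=\exp(-|x|^\beta)$, Corollary 4.1 gives

$$\Delta_n^*\asymp\begin{cases}n^{-1/2},&1\le\beta<2,\\ n^{-1/2}(\log\log n)^{1/4},&\beta=2,\\ n^{-1/2}(\log n)^{1/4-1/(2\beta)},&\beta>2.\end{cases}$$

Thus the normal family just fails (4.1). The families generated by the logistic and hyperbolic secant densities satisfy it. Testing the shape of a gamma distribution corresponds to $m(x)=\exp(-e^x)$, for which the rate is $n^{-1/2}(\log n)^{1/4}(\log\log n)^{-1/2}$.

**EXAMPLE 4.2** (Gamma and scale exponential families). Let $f(x|\theta)\propto\theta^\alpha x^{\alpha-1}e^{-\theta x}$ for $x>0$, with $\alpha>0$ known and $\theta_0>0$. This has the form (1.1) with natural parameter $-\theta$. The case $\alpha=1$ is the scale exponential family. The case $\alpha=l/2$ is that of testing a normal precision from a sample variance with $l$ degrees of freedom.

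**COROLLARY 4.2.** *In Example 4.2, (1.3) holds for every $\alpha>0$. In particular, $\Delta_n^*\asymp n^{-1/3}$ for the scale exponential family.*

**PROOF.** We measure $x$ from the endpoint 0. Below the median, $p\asymp x^{\alpha-1}$, $s\asymp x$ and $\omega\asymp1$. Since $q_x(t)=\infty$ for $t\ge x$, we have $K(x)\asymp\Lambda^{1/2}/x$ there. Above the median the hazard rate is bounded above and below, so $\bar s\asymp\bar K\asymp1$.

For $\alpha\ge1$ the family is log-concave, and (1.2) gives

$$\Delta_n^*\asymp\sup_{0<x\le1}\min\left\{\left(\frac{x^{\alpha-2}\Lambda^{1/2}}n\right)^{1/2},\left(\frac{x^{2\alpha-2}}n\right)^{1/3}\right\}.$$

For $\alpha\ge2$ the supremum is attained at $x=1$. For $1\le\alpha<2$ it is attained where the two terms are equal, that is, at $x^{\alpha+2}=\Lambda^{3/2}/n$. This yields the last two lines of (1.3).

For $\alpha<1$ the family is not log-concave, but the elementary parts of the proofs suffice. For the lower bound, take $c=n^{-1/(\alpha+2)}$, $k=1/c$ and $\varepsilon=\gamma c$, and let $\nu$ be the unit mass at $k$. Then $g(x-c)=e^{1-kx}$ is bounded, and $\varepsilon^2\int g(x-c)^2dP\lesssim\gamma^2c^{\alpha+2}=\gamma^2/n$. For small $\gamma$, (2.10) defines two priors whose sample laws are at total variation distance at most $1/2$. Their slopes $L_i'$ have opposite signs and size at least $\gamma/4$ on $[c,c+\gamma'c]$. By (2.1), $\Delta_n^*\gtrsim c^\alpha$.

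For the upper bound, use the rule of Section 3 with $k=\infty$, so that only Lemma 3.1 is needed. That lemma and the corresponding steps of Theorem 3.1 use log-concavity only to obtain three facts:

- $s\lesssim1$;
- $p$ varies by a bounded factor on intervals where $F$ varies by a factor of at most 4;
- $\sigma_{j+1}\lesssim\sigma_j$, and $\sigma_j$ grows geometrically, for which $\sigma_{j+i}\gtrsim2^{i/2}\sigma_j$ is enough.

All three hold here on both sides of the median. On each side, the proof bounds the regret by a multiple of the largest value of $(p^2\omega/n)^{1/3}$ between $x_{J+1}$ and the median. Above the median this is $O(n^{-1/3})$. Below it, $x_{J+1}\asymp n^{-1/(\alpha+2)}$, and the bound is $O(n^{-\alpha/(\alpha+2)})$. □

**REMARK 4.1.** The same calculation, with Remark 3.1, applies on a bounded interval when $m(x)\asymp(x-a)^{\alpha_1-1}(b-x)^{\alpha_2-1}$ and $\alpha_1,\alpha_2\ge1$. The rate is (1.3) with $\alpha=\min(\alpha_1,\alpha_2)$. In particular, it is $n^{-1/3}$ whenever $m$ is bounded away from zero and infinity on a bounded interval.

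For gamma families with $\alpha\le1$, the optimal rule is explicit and uses only counts. In general the tests of Lemma 3.3 come from an existence theorem, and we make no claim about their computational cost. The constants in (1.2) are not determined here.
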